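# Ideal Refinement of Finite Theories under Object Identity: A Short Downward Proof and an Upward Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Fanizzi, Ferilli, Di Mauro and Basile stated that clausal theories admit ideal downward and upward refinement operators under both θ_OI-subsumption and OI-implication. This statement cannot be proved in full, because its upward half is false. We consider finite theories over a finite signature with a predicate of positive arity, function symbols allowed. OI-implication is taken in its model-theoretic sense: domains are arbitrary non-empty sets, and distinct terms of a clause take distinct values. For both orders, we give a short self-contained proof that an ideal downward operator exists, and we show that no ideal upward operator does. Everything follows from two elementary lemmas on the number of terms in a clause.

## 1 Motivation

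A relational learner that revises a whole theory needs an operator for moving between theories. Such an operator is *ideal* when it offers finitely many computable moves, never moves to an equivalent theory, and can reach every target in its direction. Ideal operators are not available for θ-subsumption or logical implication [van der Laag and Nienhuys-Cheng, 1994; Nienhuys-Cheng and de Wolf, 1997]. Operators for theories with other guarantees were studied in [Midelfart, 1999; Badea, 2001].

Under *object identity*, ideal operators for single clauses were given in [Esposito *et al.*, 1996; 2001a]. The extension to theories, in both directions, is the main result of [Fanizzi *et al.*, 2003, Theorems 4.2 and 4.3], henceforth the *source paper*. Its argument, the only earlier one known to us, combines:

- ideal clause operators for each of the two orders;
- a subsumption theorem for OI-resolution [Esposito *et al.*, 2001b];
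- maximal specializations of sets of clauses [Fanizzi and Ferilli, 2002];
- an inversion of resolution.

That result needs two corrections. No ideal upward operator exists, and the downward operator printed for OI-implication is not proper. What survives is the *existence* of an ideal downward operator for each order. We prove this for finite theories over a finite signature, under the semantics of Section 2.2, with no bound on the size of clauses and with none of the tools listed above.

Our operator returns all proper specializations that are not much larger than the given theory. An operator of this form appears in [ten Cate *et al.*, 2023] for description logic concepts, and organizing a search space by size goes back to [Shapiro, 1981]. The new point is the completeness argument: a suitable intermediate theory consists of the small clauses of the target together with the medium-sized consequences of the starting theory.

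Section 2 fixes the two orders. Section 3 recalls ideality and proves the two lemmas. Section 4 settles the downward and upward cases, and Section 5 discusses the hypotheses.

## 2 Generalization Models under Object Identity

The signature is finite and contains a predicate $p$ of positive arity. (Without one there are only finitely many clauses.) Throughout, $c$ is a fixed integer that is at least every arity and greater than the number of constants.

A *clause* is a finite set of literals, considered up to renaming of variables, and $\Box$ is the empty clause. A *theory* is a finite set of clauses, as in the proofs of the source paper. The set $terms(C)$ consists of all terms occurring in $C$, subterms included.

### 2.1 θ_OI-subsumption

**Definition 2.1** *For clauses $C$ and $D$, write $C \geq_{OI} D$ iff $C\sigma \subseteq D$ for some substitution $\sigma$ that is injective on $terms(C)$. For theories, write $T \geq_{OI} T'$ iff every $D \in T'$ satisfies $C \geq_{OI} D$ for some $C \in T$.*

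### 2.2 OI-implication

We follow Definitions 2.5 and 2.6 of the source paper. In accordance with its object identity assumption, distinctness refers to the elements that terms denote.

**Definition 2.2** *An* OI-interpretation *$I$ is a first-order structure, with a non-empty domain, in which different constants denote different elements. An assignment $\gamma$ of elements to the variables of $C$* falsifies *$C$ in $I$ iff it gives distinct values to distinct members of $terms(C)$ and makes every literal of $C$ false. In that case we also say that $I$ falsifies $C$.*

*$I$ is an* OI-model *of $T$ iff it falsifies no clause of $T$. Write $T \models_{OI} T'$ iff every OI-model of $T$ is an OI-model of $T'$.*

From now on, $\succeq$ stands for either $\geq_{OI}$ or $\models_{OI}$, with strict part $\succ$ and equivalence $\sim$. We write $T \succeq C$ for $T \succeq \{C\}$ and say that $C$ *follows* from $T$. In both cases $\succeq$ is a quasi-order, every clause of $T$ follows from $T$, and $T \succeq T'$ iff every clause of $T'$ follows from $T$.

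## 3 Theory Refinement and Width

### 3.1 Properties of the Operators

**Definition 3.1** *A* downward refinement operator *$\rho$ maps each theory $T$ to a set of theories $U$ with $T \succeq U$. It is:*

- locally finite *iff $\rho(T)$ is always finite and computable from $T$;*
- proper *iff $U \in \rho(T)$ implies $T \succ U$;*
- complete *iff, whenever $T \succ T'$, there is a chain $T = T_0, \dots, T_k \sim T'$ with $T_{i+1} \in \rho(T_i)$ for all $i<k$.*

*It is* ideal *iff it has all three properties. The notions for an* upward *operator $\delta$ are obtained by reversing the order.*

### 3.2 Two Lemmas on Width

**Definition 3.2** *The* width *of a clause is $w(C) = |terms(C)|$. The width $w(T)$ of a theory is the largest width of its clauses, with $w(\emptyset)=0$. Let $\mathcal C_n$ be the set of clauses of width at most $n$, and put $T|_n = T \cap \mathcal C_n$.*

A clause in $\mathcal C_n$ has at most $n$ variables, and its terms have depth at most $n$. So $\mathcal C_n$ is finite and can be listed effectively.

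The first lemma says that wide clauses are of no help in obtaining narrow ones. Its proof adapts the small-model argument of [Bernays and Schönfinkel, 1928]. Object identity is what allows that argument to handle function symbols.

**Lemma 3.1** *If $T \succeq C$ and $n \geq w(C)+c$, then $T|_n \succeq C$. Moreover, $\succeq$ is decidable.*

**Proof:**

($\geq_{OI}$) A substitution witnessing $E \geq_{OI} C$ maps $terms(E)$ injectively into $terms(C)$. Hence $w(E) \leq w(C)$, and only finitely many substitutions have to be tested.

($\models_{OI}$) Suppose that $I$ is an OI-model of $T|_n$ in which $\gamma$ falsifies $C$. We build an OI-model of $T$ that falsifies $C$.

Choose a non-empty set $S$ of at most $w(C)+c$ elements that contains the values of all constants and the values of $terms(C)$ under $\gamma$. Define $J$ on $S$ by keeping the constants, restricting the relations, and setting

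$$f^J(d_1,\dots,d_r)=\begin{cases} f^I(d_1,\dots,d_r) & \text{if this element lies in } S,\\ d_1 & \text{otherwise.}\end{cases}$$

The terms of $C$ keep their values under $\gamma$, so $J$ falsifies $C$.

Now let $\beta$ falsify some clause $E$ in $J$. Under $\beta$, every term of $E$ has the same value in $J$ as in $I$. Indeed, a smallest exception $f(t_1,\dots,t_r)$ would have the same value in $J$ as $t_1$, which Definition 2.2 forbids. So $\beta$ also falsifies $E$ in $I$, whence $E \notin T|_n$. Also $w(E) \leq |S| \leq n$, because the terms of $E$ have distinct values in $S$. Therefore $E \notin T$, and $J$ is an OI-model of $T$.

Taking $n \geq w(T)$ as well, the construction shows that $T \not\models_{OI} C$ iff some OI-model of $T$ with at most $w(C)+c$ elements falsifies $C$. This can be checked by a finite search. ∎

The second lemma says that wide consequences of a narrow theory follow from its consequences of intermediate width. Put

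$$P_n(T)=\{E \mid n < w(E) \leq n+c \text{ and } T \succeq E\}.$$

For $\geq_{OI}$ the proof uses the two classical specialization steps of [Shapiro, 1981], instantiating a variable and adding a literal.

**Lemma 3.2** *If $T \succeq D$ and $w(T) \leq n < w(D)$, then $P_n(T) \succeq D$.*

**Proof:**

($\models_{OI}$) Let $I$ falsify $D$. Then $I$ has more than $n$ elements, and some $\gamma$ falsifies some $C \in T$ in $I$.

Take $n+1-w(C)$ new variables, and extend $\gamma$ by sending them to distinct elements that are not values of $terms(C)$. For each new variable $Y$, add to $C$ whichever of $p(Y,\dots,Y)$ and $\neg p(Y,\dots,Y)$ is false.

The resulting clause $E$ has width $n+1$ and follows from $T$, since $C \subseteq E$. So $E \in P_n(T)$. As $I$ falsifies $E$, it is not an OI-model of $P_n(T)$.

($\geq_{OI}$) Consider the clauses $E \in \mathcal C_n$ with $T \geq_{OI} E \geq_{OI} D$. There are finitely many, and at least one belongs to $T$. Choose one with the most occurrences of non-variable symbols, and let $\sigma$ witness $E \geq_{OI} D$. Since $w(E)<w(D)$, the clause $D$ is not a renaming of $E$. So there is an expression $g(t_1,\dots,t_r)$, with $0 \leq r \leq c$, that is either

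- (a) a literal in $D \setminus E\sigma$, where $g$ is a possibly negated predicate, or
- (b) a non-variable term $X\sigma$, where $X$ is a variable of $E$.

For each distinct term among the $t_i$ that is not in $terms(E)\sigma$, take a new variable and let $\sigma$ send it to that term. Let $S$ consist of $terms(E)$ and these variables. Then $|S| \leq n+c$, the substitution $\sigma$ is injective on $S$, and $t_i=s_i\sigma$ for some $s_i \in S$. Put $u=g(s_1,\dots,s_r)$.

In case (a), let $E'=E\cup\{u\}$. Then $u \notin E$, $terms(E')=S$ and $E'\sigma \subseteq D$.

In case (b), let $E'=E\theta$ with $\theta=\{X/u\}$. Each $t_i$ is a proper subterm of $X\sigma$, so $X$ occurs in no $s_i$, and hence $terms(E')=S\theta$. From $u\sigma=X\sigma$ we get $\theta\sigma=\sigma$. Therefore $\theta$ is injective on $S$, $\sigma$ is injective on $S\theta$, and $E'\sigma=E\sigma\subseteq D$.

In both cases $E \geq_{OI} E' \geq_{OI} D$ and $w(E')\leq n+c$. Moreover, $E'$ has more occurrences of non-variable symbols than $E$. (In case (b), $\theta$ merges no literals because it is injective on terms.) The choice of $E$ forces $w(E')>n$, so $E' \in P_n(T)$. ∎

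## 4 Ideal Operators for Theories

From here on, the two orders need no separate treatment.

### 4.1 An Ideal Downward Operator

**Definition 4.1** *For each theory $T$, let*

$$\rho(T)=\{\,U \subseteq \mathcal C_{w(T)+2c} \mid T \succ U\,\}.$$

**Theorem 4.1** *In the space of finite theories of Section 2, ordered by $\geq_{OI}$ or by $\models_{OI}$, the downward operator $\rho$ is ideal.*

**Proof:**

*(locally finite)* The set $\mathcal C_{w(T)+2c}$ is finite and can be listed, and $\succ$ is decidable by Lemma 3.1.

*(proper)* This holds by definition.

*(complete)* Let $T \succ T'$ and $n=w(T)+c$. If $w(T')\leq n$, then $T'\in\rho(T)$. Otherwise put

$$U = T'|_n \,\cup\, P_n(T).$$

Clearly $T \succeq U$ and $w(U) \leq w(T)+2c$. Also $U \succeq T'$: the clauses of $T'$ of width at most $n$ belong to $U$, and the others follow from $P_n(T)$ by Lemma 3.2.

If $U \succeq T$ held, Lemma 3.1 would give $U|_n \succeq T$. But $U|_n = T'|_n$, so this would contradict $T \succ T'$. Hence $U\in\rho(T)$.

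If $U \sim T'$, the chain is finished. Otherwise $U \succ T'$, so $U \not\subseteq T'$. Then $P_n(T)$ is non-empty and $w(U)>w(T)$. Repeat the argument with $U$ in place of $T$. The width increases at each repetition, and the process stops at the latest when it reaches $w(T')$. ∎

The change of operator is necessary for OI-implication.

**Example 4.1** *Let $T=\{q(X)\leftarrow p(X),\ \ r(X)\leftarrow q(X),\ \ r(X)\leftarrow p(X)\}$. None of these clauses θ_OI-subsumes another, so Definition 4.1 of the source paper allows the last one to be deleted. Its Definition 4.2 includes that step in the downward operator for $\models_{OI}$. The result is equivalent to $T$ under $\models_{OI}$, so that operator is not proper.*

### 4.2 Nonexistence of Ideal Upward Operators

The upward operators of the source paper may add an arbitrary clause to a theory, so they are not locally finite. No other definition can repair this. As in [van der Laag and Nienhuys-Cheng, 1994], it suffices to examine the first step of a chain.

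**Theorem 4.2** *In the space of finite theories of Section 2, ordered by $\geq_{OI}$ or by $\models_{OI}$, no upward refinement operator is ideal.*

**Proof:** Suppose that $\delta$ is ideal. Let $T$ be any set of definite clauses, possibly empty, and let

$$D_k=\{\neg p(X_1,\dots,X_1),\ \dots,\ \neg p(X_k,\dots,X_k)\}.$$

No $D_k$ follows from $T$. For $\geq_{OI}$, this is because $D_k$ has no positive literal. For $\models_{OI}$, take an infinite OI-interpretation in which every atom is true. Thus $T\cup\{D_k\}\succ T$.

Choose $n \geq w(T)$ such that $n \geq w(U)+c$ for each of the finitely many $U\in\delta(T)$, and take $k>n$. By completeness, a chain leads from $T$ to an equivalent of $T\cup\{D_k\}$. Its first step $U \in \delta(T)$ satisfies $T\cup\{D_k\}\succeq U$. Since $(T\cup\{D_k\})|_n=T$, Lemma 3.1 gives $T\succeq U$. This contradicts properness. ∎

The refutation does not hinge on our reading of the semantics. By Propositions 2.2 and 2.3 of the source paper, $D_k$ can subsume or imply a non-tautological clause only if that clause has at least $k$ literals. This gives the same contradiction at $T=\emptyset$.

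Little of the upward claim can be retained. The proof applies at every $T$ from which infinitely many clauses fail to follow, since those clauses have unbounded width. Any other $T$ has only finitely many generalizations up to equivalence, each obtained by adding some of the clauses that do not follow from it.

If the search space is cut down to the subsets of a fixed $\mathcal C_m$, ideal operators do exist in both directions. That space is finite and its order is decidable, so one may return all proper generalizations, or all proper specializations.

## 5 Conclusions

For finite theories over a finite signature with a predicate of positive arity, both orders of Section 2 admit an ideal downward operator, and neither admits an ideal upward one. The downward operator works by exhaustive enumeration, and we make no claim about its efficiency.

The finiteness of the signature cannot simply be dropped. With infinitely many predicates, any finite set of proper specializations of $\{\Box\}$ omits some predicate $q$. The clause $\{q(X,\dots,X)\}$ follows from none of them, so no ideal downward operator exists.

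It also matters that object identity is a condition on the values of terms. Suppose instead that ground clauses kept their classical meaning, as they do in Herbrand interpretations. Given a constant $a$, a unary function $f$ and a unary predicate $p$, the theories

$$\{p(a),\ \dots,\ p(f^{m-1}(a)),\ \neg p(f^m(a))\},\qquad m\geq 1,$$

would be consistent but pairwise inconsistent. A proper specialization of $\{\Box\}$ is consistent, so it could imply at most one of them. Under that reading, the downward claim for implication would fail as well.

Finally, our results on $\models_{OI}$ concern the model-theoretic order, which differs from derivability by OI-resolution. For instance, $\{p(X),q(Y)\}$ and $\{\neg q(Z)\}$ resolve to $\{p(X)\}$. Yet a one-element interpretation with $p$ and $q$ empty is an OI-model of both premises and falsifies the resolvent. The variant of the semantics that admits only infinite domains is not treated here.

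## References

[Badea, 2001] L. Badea. A refinement operator for theories. In *Proceedings of ILP 2001*, volume 2157 of *LNAI*, pages 1–14. Springer, 2001.

[Bernays and Schönfinkel, 1928] P. Bernays and M. Schönfinkel. Zum Entscheidungsproblem der mathematischen Logik. *Mathematische Annalen*, 99:342–372, 1928.

[Esposito *et al.*, 1996] F. Esposito, A. Laterza, D. Malerba, and G. Semeraro. Locally finite, proper and complete operators for refining Datalog programs. In *Proceedings of ISMIS 1996*. Springer, 1996.

[Esposito *et al.*, 2001a] F. Esposito, N. Fanizzi, S. Ferilli, and G. Semeraro. A generalization model based on OI-implication for ideal theory refinement. *Fundamenta Informaticae*, 47:15–33, 2001.

[Esposito *et al.*, 2001b] F. Esposito, N. Fanizzi, S. Ferilli, and G. Semeraro. OI-implication: Soundness and refutation completeness. In *Proceedings of IJCAI 2001*, pages 847–852, 2001.

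[Fanizzi and Ferilli, 2002] N. Fanizzi and S. Ferilli. Minimal generalizations under OI-implication. In *Proceedings of ISMIS 2002*, volume 2366 of *LNAI*. Springer, 2002.

[Fanizzi *et al.*, 2003] N. Fanizzi, S. Ferilli, N. Di Mauro, and T.M.A. Basile. Spaces of theories with ideal refinement operators. In *Proceedings of IJCAI 2003*, 2003.

[Midelfart, 1999] H. Midelfart. A bounded search space of clausal theories. In *Proceedings of ILP 1999*, volume 1634 of *LNAI*, pages 210–221. Springer, 1999.

[Nienhuys-Cheng and de Wolf, 1997] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*, volume 1228 of *LNAI*. Springer, 1997.

[Shapiro, 1981] E.Y. Shapiro. Inductive inference of theories from facts. Research Report 192, Yale University, 1981.

[ten Cate *et al.*, 2023] B. ten Cate, M. Funk, J.C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proceedings of IJCAI 2023*, 2023. arXiv:2305.08511.

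[van der Laag and Nienhuys-Cheng, 1994] P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Existence and nonexistence of complete refinement operators. In *Proceedings of ECML 1994*. Springer, 1994.
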